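# The minimax rate for the β-mixing coefficients of a noisy process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The histogram estimator of McDonald, Shalizi and Schervish approximates a β-mixing coefficient using windows of finite length $d$. Its authors left the rate of this approximation open and suggested that it is governed by the mixing rate. This fails in general, but we show that it becomes true under arbitrarily weak observation noise, and we find the sharp rate. For noisy finite-alphabet processes with $\beta(k)\le Bk^{-r}$, the worst approximation error has exact order $(\log d)^{-r(r+1)}$. The minimax risk from $n$ observations has exact order $(\log\log n)^{-r(r+1)}$. The histogram estimator with its original Lambert $W$ window attains this rate, so on these classes it can be improved by at most a constant factor.

## 1 Introduction

The coefficient $\beta(a)$ measures the dependence between the whole past of a time series and its whole future from time $a$ onward. A sample shows only finite stretches of either. McDonald, Shalizi and Schervish [8] therefore estimate $\beta^d(a)$, the same quantity for two windows of length $d$, and let $d$ grow like $\exp\{W(\log n)\}$, where $W$ is the Lambert function. They prove that $\beta^d(a)\to\beta(a)$, but give no rate. Their discussion identifies this as the obstacle to a rate for the estimator, and suggests that the answer depends on the tail of the sequence $\beta(1),\beta(2),\dots$.

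Later work gives either consistency without rates or rates under a Markov assumption. Khaleghi and Lugosi [6] construct strongly consistent estimators for processes with summable coefficients. Rates for Markov processes are studied in the journal version [9] of [8], by Grünewälder and Khaleghi [3], and by Wolfer and Alquier [14]. Judd and Esposito [4] prove lower bounds for estimating the lag at which the coefficients of a Markov chain cross a threshold. For a Markov process, $\beta^d(a)=\beta(a)$ once $d$ reaches the order, so these results do not bear on the approximation error.

We assume no bound on the memory. A classical example shows that the mixing rate alone then gives no control of that error (Proposition 2.5). The example depends on observing every symbol exactly. We therefore consider processes in which each symbol is lost or corrupted with a fixed probability, however small. For these we prove matching upper and lower bounds, on both the approximation error and the minimax risk, for every polynomial mixing rate. To our knowledge, these are the first such bounds that depend only on the mixing rate and the noise.

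Section 2 defines the class of processes and states the results. Section 3 proves an intermediate result: a noisy mixing process is approximately Markov, at an explicit rate. Section 4 constructs the examples for the lower bounds and proves the main theorems. Section 5 discusses what remains open.

## 2 Estimation of β-mixing under noise

Throughout, $\mathbf X=(X_t)_{t\in\mathbb Z}$ is stationary with values in an alphabet $\mathcal X$ of $q\ge2$ letters. We write $X_i^j=(X_i,\dots,X_j)$ and $X_S=(X_t)_{t\in S}$. Intervals are intervals of integers. The norm $\|\cdot\|$ is total variation, which on a finite set is half the $\ell_1$ norm.

### 2.1 Definitions

For random elements $U,V$, let $\beta(U;V)=\|P_{UV}-P_U\otimes P_V\|$.

**Definition 2.1 (β-mixing).** For positive integers $a$ and $d$,
$$\beta(a)=\beta(X_{-\infty}^0;X_a^\infty),\qquad \beta^d(a)=\beta(X_{-d+1}^0;X_a^{a+d-1}).$$

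As $d\to\infty$, $\beta^d(a)$ increases to $\beta(a)$ [8, Lemma 4.2]. On a finite alphabet the histogram bins are the letters, and the estimator of [8] is
$$\widehat\beta^d(a)=\|\widehat P_{a,d}-\widehat P_d\otimes\widehat P_d\|.$$
Here $\widehat P_d$ and $\widehat P_{a,d}$ are the empirical distributions, in $X_1^n$, of the blocks $X_{t-d+1}^t$ and of the pairs $(X_{t-d+1}^t,X_{t+a}^{t+a+d-1})$.

**Definition 2.2 (Noisy process).** Fix $\varepsilon\in(0,1)$ and a distribution $\nu$ on $\mathcal X$. The process $\mathbf X$ is *noisy* if
$$X_t=\begin{cases}Z_t&\text{if }\eta_t=0,\\ Z_t'&\text{if }\eta_t=1,\end{cases}$$
where $\mathbf Z$ is any stationary process on $\mathcal X$, the $\eta_t$ are IID Bernoulli$(\varepsilon)$, the $Z_t'$ are IID with law $\nu$, and the three sequences are independent. For $r,B>0$, let $\mathcal C(r,B)$ be the class of noisy processes with $\beta(k)\le Bk^{-r}$ for all $k\ge1$.

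A point mass $\nu$ gives observations missing completely at random, and a uniform $\nu$ gives symmetric noise. The definition covers the output of any memoryless channel whose transition probabilities all dominate $\varepsilon\nu$. All coefficients refer to the observed process $\mathbf X$.

### 2.2 Results

Fix $q,\varepsilon,\nu,r,B$ and a lag $a\ge1$. The positive constants $c,C$ depend only on these.

**Theorem 2.3.** *Let $d_n=\lfloor\exp\{W(\log n)\}\rfloor$. For all large $n$,*
$$\frac{c}{(\log\log n)^{r(r+1)}}\le\inf_{\widetilde\beta}\sup_{\mathcal C(r,B)}\mathbb E|\widetilde\beta-\beta(a)|\le\sup_{\mathcal C(r,B)}\mathbb E|\widehat\beta^{d_n}(a)-\beta(a)|\le\frac{C}{(\log\log n)^{r(r+1)}},$$
*where the infimum is over all estimators based on $X_1^n$.*

The estimator $\widehat\beta^{d_n}(a)$ uses none of $\varepsilon,\nu,r,B$, while the lower bound applies to estimators that know all four. Its risk is dominated by the approximation error, which the next theorem determines.

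**Theorem 2.4.** *For all large $d$,*
$$\frac{c}{(\log d)^{r(r+1)}}\le\sup_{\mathcal C(r,B)}\big(\beta(a)-\beta^d(a)\big)\le\frac{C}{(\log d)^{r(r+1)}}.$$

Informally, the mixing rate enters twice. Bits that must all survive the noise over a stretch of length $d$ need words of length $\ell\asymp\log d$. Such words create dependence at lag $\ell$, so they can cover only a fraction $\ell^{-r}$ of the time axis. They are therefore about $m=\ell^{r+1}$ apart. A long parity check on their bits is destroyed by a gap of length about $m$, so it can be present with probability $m^{-r}$.

Without noise, neither quantity tends to zero, even under finite dependence. The process that shows this is a classical example of Furstenberg [1].

**Proposition 2.5.** *Over stationary binary processes with $\beta(a+1)=0$, the supremum of $\beta(a)-\beta^d(a)$ is at least $1/2$ for every $d$. The minimax risk for $\beta(a)$ is at least $1/4$ for every $n$.*

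*Proof.* Let $X_t=Y_t\oplus Y_{t-a}$, with $Y_t$ IID Bernoulli$(\theta)$. Then $\beta(a+1)=0$. For $\theta=1/2$ the process is IID. For $\theta\ne1/2$, the past determines all $Y_0\oplus Y_{-ja}$, and hence $Y_0$ by the law of large numbers. Likewise $X_a^\infty$ determines $Y_0$. Thus $\beta(a)\ge\beta(Y_0;Y_0)=2\theta(1-\theta)$. The finite-dimensional laws are continuous in $\theta$, so both claims follow by letting $\theta\to1/2$. ∎

## 3 Markov approximation of noisy processes

Approximate Markov properties of noisy distributions have been proved for Gibbs measures under local noise [15], and serve as a hypothesis in the simulation of noisy circuits [7]. Here we derive one from mixing, with no Gibbs structure.

For finite-valued variables, put
$$\beta(U;V\mid Y)=\|P_{UYV}-P_{UY}P_{V|Y}\|=\mathbb E\|P_{V|U,Y}-P_{V|Y}\|.$$
This is symmetric in $U$ and $V$. Define
$$\gamma(d)=\sup_N\beta(X_{-N}^0;X_{d+1}^N\mid X_1^d),\qquad \tau_k=12\beta(k)+\frac{10q}{k}.$$

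**Theorem 3.1.** *Let $\mathbf X$ be noisy. Let $k\ge4$, $\ell$ and $s$ be positive integers such that*
$$\varepsilon^{3\ell}\ge1/k,\qquad s\ell\le k,\qquad s\big(2\sqrt{\tau_k}+3\beta(\ell)\big)\le1/64.\tag{1}$$
*Then for every $d\ge k^{16}$,*
$$\gamma(2d)\le\tfrac12\gamma(d)+4\beta(s\ell)+28s\sqrt{\tau_k}.$$

We use four elementary facts.

**(F1)** $\beta(U;V\mid Y)$ does not increase when $U$ or $V$ is replaced by a function of itself. By the triangle inequality,
$$\beta(U,Y;V)\le\beta(Y;V)+\beta(U;V\mid Y),\qquad \beta(U;V\mid Y)\le2\beta(U;Y,V).$$

**(F2)** If two joint laws satisfy $\|P-P'\|\le\theta$, their values of $\beta(U;V\mid Y)$ differ by at most $4\theta$. Indeed $\|P_Y(P_{V|Y}-P'_{V|Y})\|\le2\theta$, so $\|P_{UY}P_{V|Y}-P'_{UY}P'_{V|Y}\|\le3\theta$. The same bound holds for $\beta(U;V)$ with arbitrary random elements.

**(F3)** If $U_1,U_2,U_3$ are successive blocks of $\mathbf X$ separated by lags of at least $k$, then $\beta(U_2;U_1,U_3)\le3\beta(k)$. To see this, compare both laws with the product of the three marginals.

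**(F4)** If $F,F'$ are random vectors and $F'$ is $\mathcal G$-measurable, then $\mathbb E\|F-\mathbb E[F\mid\mathcal G]\|\le2\mathbb E\|F-F'\|$.

The first lemma says that a few symbols, given their surroundings, carry little information about distant symbols. It is the only step of Theorem 3.1 that uses the noise. Its telescoping argument is a relative of the pinning lemma [10] and of the square-root bound on the total influence of a monotone function [11].

**Lemma 3.2.** *Let $\mathbf X$ be noisy and $k\ge4$. Let $G$ be an interval of length $m$, let $I$ extend $G$ by $mk^{12}$ sites on each side, and let $\Lambda\supset I$ be a finite interval. If $S\subset G$ and $\varepsilon^{|S|}\ge1/k$, then*
$$\beta(X_S;X_{\Lambda\setminus I}\mid X_{I\setminus S})\le\tau_k.$$

*Proof.* Let $I_0=[1,mk^{12}]$, and let $\Lambda_0$ be a finite interval containing every translate of $\Lambda$ that meets $I_0$. Let $P$ be the law of $X_{\Lambda_0}$, and $Q$ the product of its marginals on $I_0$ and $\Lambda_0\setminus I_0$.

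We first bound $P$ by a multiple of $Q$. Write a configuration as $(y,y',z)$. Here $z$ is the part outside $I_0$, $y'$ consists of the first $k$ and last $k$ symbols in $I_0$, and $y$ is the rest. By (F3), the event $P(y,z)>2P(y)P(z)$ has $P$-probability at most $6\beta(k)$. The event $P(y'\mid y)<q^{-3k}$ has $P$-probability at most $q^{-k}$. Outside these events,
$$P(y,y',z)\le2P(y)P(z)\le2q^{3k}Q(y,y',z).$$
Hence every function $\omega$ with values in $[0,1]$ satisfies
$$\mathbb E_P\,\omega\le2q^{3k}\,\mathbb E_Q\,\omega+6\beta(k)+q^{-k}.\tag{2}$$

Next we add a little more noise. Tile $I_0$ by $k^{12}$ translates of $G$, each containing the corresponding translate of $S$. Split these translates of $S$ into $k^3$ groups of size $k^9$. Let $R_i$ be the Markov kernel that picks a uniform member of group $i$ and replaces its symbols by independent draws from $\nu$.

The law $R_iP$ is obtained by reweighting the noise indicators $\eta$ by $\Sigma/\mathbb E\Sigma$, where $\Sigma$ counts the members of group $i$ on which $\eta\equiv1$. Since $\Sigma$ is binomial with mean at least $k^8$, we have $\|R_iP-P\|\le k^{-4}/2$. Put $P_i=R_i\cdots R_1P$ and $Q_i=R_i\cdots R_1Q$, with $P_0=P$ and $Q_0=Q$. Kernels contract total variation, so
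$$\|P_i-P\|\le\frac1{2k}\qquad(0\le i\le k^3).\tag{3}$$
Moreover, $Q_i$ is the product of the two marginals of $P_i$, and (2) remains true for $(P_i,Q_i)$.

Set $\lambda=q^{-4k}$, $\bar P_i=\lambda P_i+(1-\lambda)Q_i$, and $\Phi_i=\mathrm{KL}(P_i\|\bar P_i)$. Since $0\le\Phi_i\le4k\log q$, some $i<k^3$ satisfies
$$\Phi_i-\Phi_{i+1}\le4k^{-2}\log q.$$
By joint convexity, $\Phi_{i+1}$ is at most the average, over $S'$ in group $i+1$, of the divergence between the marginals of $P_i$ and $\bar P_i$ off $S'$. Choose $S'$ for which this divergence is at least $\Phi_{i+1}$, and let $x$ denote the configuration off $S'$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\mathbb E_{P_i}\|P_i(\cdot\mid x)-\bar P_i(\cdot\mid x)\|\le\sqrt{2\log q}\,/k.$$
Now
$$\bar P_i(\cdot\mid x)=\omega(x)P_i(\cdot\mid x)+(1-\omega(x))Q_i(\cdot\mid x),\qquad \omega(x)=\frac{\lambda P_i(x)}{\bar P_i(x)}.$$
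We have $\mathbb E_{Q_i}\omega\le\lambda/(1-\lambda)\le2\lambda$, so (2) gives $\mathbb E_{P_i}\omega\le6\beta(k)+5q^{-k}$. Therefore
$$\mathbb E_{P_i}\|P_i(\cdot\mid x)-Q_i(\cdot\mid x)\|\le6\beta(k)+\big(5+\sqrt{2\log q}\big)/k.$$
The left side is $\beta(X_{S'};X_{\Lambda_0\setminus I_0}\mid X_{I_0\setminus S'})$ computed under $P_i$. By (3) and (F2), its value under $P$ is at most $\tau_k/2$.

Finally, translate $S'$ back to $S$. This carries $I_0$ to an interval $I'$ with $G\subset I'\subset I$. By stationarity and (F1),
$$\beta(X_S;X_{\Lambda\setminus I'}\mid X_{I'\setminus S})\le\tau_k/2.$$
Apply (F4) with $F=P_{X_S|X_{\Lambda\setminus S}}$, $F'=P_{X_S|X_{I'\setminus S}}$ and $\mathcal G=\sigma(X_{I\setminus S})$. ∎

The second lemma passes from $3\ell$ symbols to $s\ell$ symbols, at the cost of failure with constant probability. It is a hybrid argument, in the sense used in cryptography [2].

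**Lemma 3.3.** *Assume (1), and take $G,I,\Lambda$ as in Lemma 3.2 with $m=s\ell$. Let $Y=X_I$, and let $H(y)$ be the law of $X_{\Lambda\setminus I}$ given $Y=y$. Let $Y'$ be a conditionally independent copy of $Y$ given $O=X_{I\setminus G}$. Then*
$$\mathbb P\big(\|H(Y)-H(Y')\|>4s\sqrt{\tau_k}\big)\le1/16.$$

*Proof.* For $S\subset G$, let $H_S(y)$ be the law of $X_{\Lambda\setminus I}$ given $X_{I\setminus S}=y_{I\setminus S}$. If the conditioning event is null, use a fixed arbitrary law. For $S\subset T\subset G$ with $|T|\le3\ell$, Lemma 3.2 and Markov's inequality give
$$\mathbb P\big(\|H_S(Y)-H_T(Y)\|>\sqrt{\tau_k}\big)\le2\sqrt{\tau_k}.\tag{4}$$
The event in (4) depends only on the coordinates off $S$.

Cut $G$ into consecutive blocks $g_1,\dots,g_s$ of length $\ell$. Let $\widetilde Y$ be a copy of $Y$ independent of $(Y,Y')$. Let $Y^i$ equal $\widetilde Y$ on $g_1\cup\dots\cup g_i$ and $Y$ elsewhere. Put $S_i=g_1\cup g_i$ and $T_i=S_i\cup S_{i+1}$. By (F3), the laws of $Y^i$ and $Y$, restricted to $I\setminus S_i$, are within $3\beta(\ell)$.

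Compare $H(Y)$ with $H_{S_1}(Y)=H_{S_1}(Y^1)$. Then, for $1\le i<s$, compare successive terms of
$$H_{S_i}(Y^i),\qquad H_{T_i}(Y^i)=H_{T_i}(Y^{i+1}),\qquad H_{S_{i+1}}(Y^{i+1}).$$
There are fewer than $2s$ comparisons. By (4), each difference exceeds $\sqrt{\tau_k}$ with probability at most $2\sqrt{\tau_k}+3\beta(\ell)$. So, by (1),
$$\mathbb P\big(\|H(Y)-H_{S_s}(Y^s)\|>2s\sqrt{\tau_k}\big)\le1/32.$$
The configuration $Y^s$ depends only on $(O,\widetilde Y)$. The same argument started from $Y'$ therefore has the same endpoint, and the lemma follows. ∎

To finish, we average over many gaps. This turns the constant failure probability into a contraction factor.

*Proof of Theorem 3.1.* Write $\tau=\tau_k$ and $m=s\ell$. Fix $N>2d$, and set $\Lambda=[-N,N]$ and $V=X_1^N$. Let
$$F=P_{V|X_{-N}^0},\qquad \Delta=\|F-P_{V|X_{-d+1}^0}\|,\qquad \gamma_N(d)=\mathbb E\Delta.$$
By (F1), $\gamma_N(d)\uparrow\gamma(d)$ as $N\to\infty$.

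Choose $k^2$ pairs $G_j\subset I_j$ as in Lemma 3.2. Place the $I_j$ inside $(-2d,-d]$, numbered from right to left and separated by $k$ sites. They fit because $k^2(3k^{13}+k)\le d$.

Let $\mathcal F_j$ be generated by the symbols to the right of $G_j$, up to time $0$, and let $\mathcal F_{k^2+1}=\sigma(X_{-2d+1}^0)$. Put $F_j=\mathbb E[F\mid\mathcal F_j]$ and $M_j=\mathbb E[\Delta\mid\mathcal F_j]$. Fact (F4) and Jensen's inequality give
$$\tfrac12\gamma_N(2d)\le\mathbb E\|F-F_j\|,\qquad \|F-F_j\|\le\Delta+M_j.\tag{5}$$

Fix $j\le k^2$, and use the notation of Lemma 3.3 for $G_j\subset I_j$. Write a configuration on $\Lambda\setminus I_j$ as $(u,v)$, where $v$ is the value of $V$. The vector $F_j$ is a function of $u$ and the value $o$ of $O$. Define a signed measure $J(y)$ by
$$J(y)(u,v)=H(y)(u,v)-F_j(u,o)(v)\sum_{v'}H(y)(u,v').$$
It has three properties.

* For fixed $o$, it is the image of $H(y)$ under a linear map of norm at most $2$.
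* $\|J(Y)\|=\mathbb E[\,\|F-F_j\|\mid Y]$.
* $\mathbb E\|\mathbb E[J(Y)\mid O]\|=\beta(X_L;V\mid X_R)$, where $L$ and $R$ are the parts of $[-N,0]$ to the left and right of $G_j$. By (F1), this is at most $2\beta(m)$.

Let $\kappa_j$ be the conditional probability, given $Y$, of the exceptional event in Lemma 3.3. It is a function of $X_{I_j}$ with mean at most $1/16$. Since $(Y,Y')$ is exchangeable,
$$\begin{aligned}
\mathbb E\|F-F_j\|&\le2\beta(m)+\mathbb E\|J(Y)-J(Y')\|\\
&\le2\beta(m)+8s\sqrt\tau+2\mathbb E\big[\kappa_j\|F-F_j\|\big].
\end{aligned}$$
The variable $\kappa_j$ is $\mathcal F_{j+1}$-measurable, so $\mathbb E[\kappa_jM_{j+1}]=\mathbb E[\kappa_j\Delta]$. With (5), this yields
$$\tfrac12\gamma_N(2d)\le2\beta(m)+8s\sqrt\tau+4\mathbb E[\kappa_j\Delta]+2\mathbb E|M_{j+1}-M_j|.\tag{6}$$

Average (6) over $j$. The martingale $(M_j)$ takes values in $[0,1]$, so its expected squared increments sum to at most $1$. The average of $\mathbb E|M_{j+1}-M_j|$ is therefore at most $1/k\le\sqrt\tau$. The average $\bar\kappa$ of the $\kappa_j$ has variance at most $k^{-2}+\beta(k)\le\tau$. Since $0\le\Delta\le1$,
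$$\mathbb E[\bar\kappa\Delta]\le\tfrac1{16}\gamma_N(d)+\sqrt\tau.$$
Thus $\frac12\gamma_N(2d)\le\frac14\gamma_N(d)+2\beta(m)+14s\sqrt\tau$. Let $N\to\infty$. ∎

## 4 Proofs

Both lower bounds come from one construction. Building processes with a prescribed mixing rate goes back to Kesten and O'Brien [5], and parity checks are a standard way to hide dependence (see, for example, [13]). Our checks must also survive the noise while respecting the mixing bound at every lag.

For a large integer $d$, set
$$K=8d,\qquad w=\Big\lceil\frac{64\log K}{(1-\varepsilon)^2}\Big\rceil,\qquad p=c_1w^{-(r+1)},\qquad \delta=c_2p^r,$$
where $c_1=B12^{-r}/16$ and $c_2=B/(16\sup_{x>0}x^re^{-x/20})$. Then $\delta\asymp(\log d)^{-r(r+1)}$. All $o(\cdot)$ terms refer to $d\to\infty$. Call two of the letters $0$ and $1$.

**Lemma 4.1.** *For large $w$ there are three words in $\{0,1\}^w$ with the following property. Suppose $\mathbf Z$ consists of copies of these words separated by at least $w$ zeros. For each word and each $t$, a test based on $X_t^{t+w-1}$ decides whether a copy of that word starts at $t$. Its error probability, given $\mathbf Z$, is at most $K^{-2}$.*

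*Proof.* Every length-$w$ window of $\mathbf Z$ is all zeros or a shifted word padded with zeros. Choose the three words independently and uniformly. Compare a word $u$ with any such window other than the unshifted $u$. The vector of disagreements is uniform on $\{0,1\}^w$. For a nonzero shift of $u$ itself, this holds because the map from $u$ to that vector is unitriangular over $\mathbb F_2$. There are $O(w)$ comparisons, and each gives Hamming distance below $w/4$ with probability at most $e^{-w/8}$. So we can choose words for which all these distances are at least $w/4$.

The variable $(\mathbf 1\{X_i=1\}-\varepsilon\nu(1))/(1-\varepsilon)$ is unbiased for $Z_i$. Hamming distance to $u$ is affine in $Z_t^{t+w-1}$, so substitution gives an unbiased estimate of it. Threshold this estimate at $w/8$. By Hoeffding's inequality, the error probability is at most $\exp\{-(1-\varepsilon)^2w/32\}\le K^{-2}$. ∎

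We call these tests the *decoder*. It makes an error somewhere in $[-K,K]$ with probability $O(1/K)=o(\delta)$.

**The processes.** Attach to each time $t$, independently of each other and of the noise, variables $\xi_t\sim\mathrm{Bernoulli}(p)$, $\phi_t\sim\mathrm{Bernoulli}(\delta/(Kp))$, and a fair bit $b_t$.

* Time $t$ is a *mark* if $\xi_t=1$ and $\xi_{t-2w}=\dots=\xi_{t-1}=0$.
* A mark is a *head* if $\phi_t=1$, and a *carrier* otherwise.
* A *segment* is an interval $(t,t+K]$ such that $t$ is a head and the interval contains no head and at least one carrier. Its *pattern* is the set of offsets of its carriers from $t$.

Distinct segments are disjoint. Form $\mathbf Z$ by writing the first word at each head, the second or third word at each carrier according to its bit, and zeros elsewhere. Adding noise gives a stationary law $\mathbb P_0$.

Now let $f$ map subsets of $[1,K]$ to $\{0,1\}$. Define the stationary law $\mathbb P_f$ in the same way, except that the last bit of each segment is first overwritten so that
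$$\bigoplus_{\text{carriers }i\text{ of the segment}}b_i=f(\text{pattern}).\tag{7}$$
We write $\beta_0$ and $\beta_f$ for the corresponding coefficients. Every estimate below is uniform in $f$.

Two observations will be used repeatedly. First, given $(\xi,\phi)$, the bits are uniform subject to the checks (7). Hence:

$(*)$ *Given $(\xi,\phi)$, dropping the check of a segment does not change the law of any collection of bits that omits a carrier of that segment.*

Second, cut an interval $J$, starting from its left end, into $\lfloor|J|/(4w)\rfloor$ blocks of length $4w$. The *signature* of $J$ records which blocks have a mark in their second half. It depends only on $(\xi_t)_{t\in J}$. Its entries are independent with success probability $2wp(1-p)^{2w}$, which lies in $[wp,1-wp]$ for large $d$. So, for every $\sigma$,
$$\mathbb P(J\text{ has signature }\sigma)\le2e^{-p|J|/4}.\tag{8}$$
In particular, (8) bounds the probability that $J$ has no mark.

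**Lemma 4.2.** *For large $d$, the laws $\mathbb P_0$ and $\mathbb P_f$ belong to $\mathcal C(r,B)$, and $\beta_0(1)=o(1)$.*

*Proof.* We treat $\mathbb P_f$. The same argument applies when there are no checks.

Suppose that $\xi$ vanishes on $(-2w,0]$ and that $[-K,0]$ has no head. Then $X_{-\infty}^0$ is unchanged by setting $\xi_t=0$ for all $t>0$. Likewise $X_1^\infty$ is unchanged by setting $\xi_t=0$ for all $t\le0$. The two modified halves are independent. By (F2) and $\delta=o(wp)$,
$$\beta_f(1)\le8wp+8\delta\le B(12w)^{-r}.$$
This covers all lags $k\le12w$.

For $k>12w$, put $j=\lfloor k/4\rfloor$, so that $j\ge3w$ and $j\ge k/5$. Drop the checks of all segments $(t,t+K]$ with $t\le2j$ and $t+K>j$. After this change, $X_{-\infty}^0$ depends only on variables at times at most $j$, and $X_k^\infty$ only on variables at times greater than $2j-2w$. The two are therefore independent.

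Bits of carriers in $[1,3j]$ appear in neither half. By $(*)$, the change preserves the conditional joint law of the halves unless some affected segment has no carrier in $[1,3j]$. Such a segment has a carrier at a time at most $0$ or greater than $3j$. It therefore contains $(0,j]$ or $(2j,3j]$. That interval has no mark, and one of the $K$ preceding sites is a head. The last event has probability at most $\delta$ and is independent of the interval's signature. By (8) and (F2),
$$\beta_f(k)\le16\delta e^{-pk/20}=16c_2(pk)^re^{-pk/20}k^{-r}\le Bk^{-r}.\qquad∎$$

The words alone may contribute much more than $\delta$ to $\beta(a)$. The next lemma shows that the checks add to this contribution.

**Lemma 4.3.** *We have*
$$\beta_f^d(a)=\beta_0(a)+o(\delta),\qquad \beta_f(a)\ge\beta_f^d(a)+\delta/8-o(\delta).$$

*Proof.* Let $Y=(X_{-d+1}^0,X_a^{a+d-1})$.

First work under $\mathbb P_0$. Let $T_-$ be the last mark at or before $-w$, and $T_+$ the first mark at or after $a$. Given that $t$ is a mark, the later marks and $X_t^\infty$ depend only on variables at times at least $t$. It follows that, given $T_-=t$, the sequence $X_{-\infty}^{t-1}$ is independent of $(X_t^\infty,T_+)$. Similarly, given $T_+=t$, the sequence $X_t^\infty$ is independent of $(T_-,X_{-\infty}^{t-1})$. Adjoining $T_\pm$ and discarding these conditionally independent parts gives
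$$\beta_0(a)\le\beta\big(T_-,X_{T_-}^0;\ T_+,X_a^{T_+-1}\big).$$
By (8), outside an event of probability $o(\delta)$, both $T_\pm$ lie within $d/2$ of the origin and the decoder finds each from the corresponding half of $Y$. Hence (F2) gives $\beta_0(a)=\beta_0^d(a)+o(\delta)$.

Let $\Gamma$ be the event that every interval of length $d$ in $[-3K,3K]$ contains a mark. By (8), $\mathbb P(\Gamma^c)=o(\delta)$. Only bits of carriers in $(-2d,2d)$ appear in $Y$. On $\Gamma$, every segment meeting this interval has a carrier outside it. By $(*)$,
$$\text{on }\Gamma,\text{ the law of }Y\text{ given }(\xi,\phi)\text{ is the same under }\mathbb P_f\text{ and }\mathbb P_0.\tag{9}$$
Together with (F2), this proves the first claim.

For the second claim we build a test. Under $P$, the past $X_{-\infty}^0$ and the future $X_a^\infty$ come from one realization of $\mathbb P_f$. Under $Q$, they come from two independent realizations. Choose an indicator $g=g(Y)$ with $\mathbb E_Pg-\mathbb E_Qg=\beta_f^d(a)$.

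Let $E$ be the event that the realization supplying the past has a head in $[-5d,-3d]$. A given site is a head with probability $(1-o(1))\delta/K$, and two given sites are both heads with probability at most $(\delta/K)^2$. Hence
$$P(E)=Q(E)=\delta/4+o(\delta).$$

If the decoder finds no head in $[-5d,-3d]$, set $h=g$. Otherwise let $t$ be the first head it finds there, and let $h$ indicate whether the carriers decoded in $(t,-w]\cup[a,t+K]$ satisfy (7). Then $h$ is a function of the past and the future. Off $E$ it equals $g$, apart from decoding errors. So
$$\beta_f(a)\ge\beta_f^d(a)+P(E)\big(\mathbb E_P[h-g\mid E]-\mathbb E_Q[h-g\mid E]\big)-o(\delta).\tag{10}$$
It remains to evaluate the conditional expectations.

Under $\mathbb P_0$, $Y$ is independent of $E$. By (9), the law of $Y$ under $P(\cdot\mid E)$ is within $o(1)$ of its $\mathbb P_0$-law. Its law under $Q(\cdot\mid E)$ is within $o(1)$ of the product of the two $\mathbb P_0$-marginals. Since $\beta_0(a)=o(1)$,
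$$\mathbb E_P[g\mid E]-\mathbb E_Q[g\mid E]=o(1).$$

Under $P(\cdot\mid E)$, the following all hold with probability $1-o(1)$:

* There is only one head in $[-5d,5d]$, since two have unconditional probability $O(\delta^2)$.
* There is no mark in $(-w,a)$. This event is independent of $E$ and fails with probability $O(wp)$.
* The event $\Gamma$ occurs and the decoder is correct.

In that case the head opens a segment and all its carriers are decoded. Thus $\mathbb E_P[h\mid E]=1-o(1)$.

Under $Q(\cdot\mid E)$, with probability $1-o(1)$ the realization supplying the future has no head in $[-K,K]$ and has a carrier in $[a,3d]$. Condition on its $(\xi,\phi)$ and on the past. Its bits in $[a,t+K]$ are then a nonempty set of independent fair bits, so the check holds with probability $1/2$. Allowing for decoding errors, $\mathbb E_Q[h\mid E]=1/2+o(1)$.

Substituting these three estimates into (10) completes the proof. ∎

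*Proof of Theorem 2.4.* The lower bound follows from Lemmas 4.2 and 4.3.

For the upper bound, apply (F1) once to the past and once to the future. This gives $\beta^N(a)\le\beta^d(a)+2\gamma(d)$ for all $N>d$, and so
$$0\le\beta(a)-\beta^d(a)\le2\gamma(d).\tag{11}$$
In Theorem 3.1 take
$$k=\lfloor d^{1/16}\rfloor,\qquad \ell=\Big\lfloor\frac{\log k}{3\log(1/\varepsilon)}\Big\rfloor,\qquad s=\Big\lfloor\frac{\ell^r}{400B}\Big\rfloor.$$
Uniformly on $\mathcal C(r,B)$, we have $3s\beta(\ell)\le3/400$ and $s\sqrt{\tau_k}=O(d^{-c})$. Also $s\ell\asymp(\log d)^{r+1}$. So (1) holds for large $d$, and
$$\gamma(2d)\le\tfrac12\gamma(d)+C(\log d)^{-r(r+1)}.$$
Iterating from $\gamma\le1$ gives $\gamma(2^i)=O(i^{-r(r+1)})$. The result follows from (11) and the monotonicity of $\beta^d(a)$ in $d$. ∎

*Proof of Theorem 2.3.* Let $P_d$ and $P_{a,d}$ be the laws estimated by $\widehat P_d$ and $\widehat P_{a,d}$. As in [8], the triangle inequality gives
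$$|\widehat\beta^d(a)-\beta^d(a)|\le\|\widehat P_{a,d}-P_{a,d}\|+2\|\widehat P_d-P_d\|.$$
Take $d=d_n\sim\log n/\log\log n$. Each empirical frequency is unbiased, with variance at most
$$\frac Cn\Big(2d+a+\sum_{k\le n}\beta(k)\Big)=O\big(n^{-\min(r,1)/2}\big).$$
There are at most $2q^{2d}=n^{o(1)}$ frequencies, so the expected estimation error is $O(n^{-c})$. Since $\log d_n\sim\log\log n$, Theorem 2.4 gives the upper bound.

For the lower bound, use the construction with $d=\lceil(\log n)^2\rceil$, so that $\delta\asymp(\log\log n)^{-r(r+1)}$. By Lemma 4.3, for large $n$,
$$\beta_f(a)\ge\beta_0(a)+\delta/10\quad\text{for every }f.\tag{12}$$
Choose $f$ uniformly at random, and let $\bar{\mathbb P}$ be the resulting mixture. As in lower bounds for uniformity testing [12], only coincidences can reveal the mixture.

Condition on $(\xi,\phi)$. If the segments meeting $[1-w,n]$ have distinct patterns, their prescribed parities are independent fair bits. In that case $X_1^n$ has the same conditional law under $\bar{\mathbb P}$ and $\mathbb P_0$. Equal patterns imply equal signatures, and disjoint intervals have independent signatures. There are at most $2n$ possible positions for the relevant heads. By (8), the two laws of $X_1^n$ are within
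$$8n^2e^{-pK/4}=o(1),$$
because $pK\asymp(\log n)^2/(\log\log n)^{r+1}$.

For any estimator $\widetilde\beta$, the event $A=\{\widetilde\beta\ge\beta_0(a)+\delta/20\}$ therefore satisfies $\mathbb P_0(A)+\bar{\mathbb P}(A^c)\ge1-o(1)$. By (12), the risk is at least $(1-o(1))\delta/40$ under $\mathbb P_0$ or under some $\mathbb P_f$. All these laws belong to $\mathcal C(r,B)$ by Lemma 4.2. ∎

## 5 Discussion

For noisy finite-alphabet processes, the mixing rate controls the finite-window approximation, as McDonald, Shalizi and Schervish suggested. Their estimator is minimax rate-optimal for every polynomial mixing rate. That optimal rate is very slow: uniform accuracy $\alpha$ requires $\exp\exp\{\Theta(\alpha^{-1/(r(r+1))})\}$ observations. A practical guarantee for $\beta(a)$ therefore needs assumptions beyond polynomial mixing and noise, such as a bound on the memory.

Theorem 3.1 is not restricted to polynomial rates. With $s=1$, it shows that $\beta^d(a)\to\beta(a)$ uniformly over noisy processes whose coefficients lie below any fixed sequence tending to zero. Under geometric mixing it gives an approximation error of $O(d^{-c})$. We do not claim that this is sharp, and the exact rate in the geometric case remains open.

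Our constants depend on the noise level, and Proposition 2.5 shows that no uniform rate survives at $\varepsilon=0$. We have not determined the sharp dependence on $\varepsilon$. Lemma 3.2 also uses the finiteness of the alphabet, through (2). It is open whether smoothness of the noise can replace finiteness for real-valued series.
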